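# When Distributed Event-Triggered Consensus Control Outperforms All-Time Communication in LQ Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper asks whether identical linear agents on an undirected graph can lower their LQ consensus cost by withholding transmissions, with the controller, predictor and messages unchanged. We show that they can, using only their own histories. The all-time closed loop is assumed stable and nonsingular, with no pole that is independent of the coupling gain. For noise-free single-input agents, we give a condition on the closed-loop poles under which one cost ratio $\rho<1$ holds for every initial state, with half of the transmissions. We also exhibit cases where no scheduler achieves this. Under independent, symmetric and nondegenerate process noise, an explicit local rule lowers the average cost if and only if some centralized scheduler does, and it does so on every non-complete graph. In continuous time with Brownian noise, on the same graphs, transmissions spaced at least $\tau$ apart improve on continuous communication by an amount of order $\sqrt\tau$ for small $\tau$.

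## I. Introduction

Event-triggered consensus control saves communication by letting each agent decide when to broadcast [2], and the saving is usually paid for in performance. Nishida and Okano [1] bounded this price for general linear agents. For every $\rho>1$, they designed a distributed rule whose LQ cost is at most $\rho$ times the cost under all-time communication. Their bound always exceeds one, yet their simulation gives the ratio $0.9960$. They point out that this is possible because the baseline is not optimal. This raises a question: *can a ratio below one be guaranteed by local triggering decisions, and when?*

The guarantees that we know of are of two other kinds. The first allows a loss relative to the nominal controller [1], [3], [4]. The second compares event-triggered with periodic control at the same rate, for a single loop [5], [6] or for consensus of integrators [7]–[9]. Resets and on–off coupling can improve a feedback loop [10], [11], but they alter the control law. Here only the transmission times may be chosen.

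In this paper, we answer the question for the architecture of [1], under the nondegeneracy conditions of Assumption 1.

1. For noise-free single-input agents, a checkable condition on the poles yields one $\rho<1$ for all initial states (Theorem 1). Near an optimally tuned mode, time-triggered schedules cannot achieve this. If that mode has a real pole, no scheduler can (Proposition 1).
2. For agents with any number of inputs and independent symmetric noise, we characterize exactly when scheduling can lower the average cost. A local rule then succeeds, and the condition holds on every non-complete graph (Theorem 2).
3. The effect persists in continuous time with a finite transmission rate, and we compute its leading term (Theorem 3).

The main obstacle identified in [1] is that an agent cannot evaluate the global effect of its silence. Our rules evaluate it exactly, pathwise in Theorem 1 and in expectation in Theorem 2. Because the Laplacian is symmetric, the modes that an agent excites are the modes that appear in its own state. Comparing one deviation with the cost-to-go of a base policy is the rollout principle used in [5], [6]. Extracting global information from the history of one node goes back to finite-time consensus [12], [13].

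This paper is organized as follows. Section II states the problem, and Section III computes the cost of a withheld transmission. Sections IV and V treat the noise-free and noisy cases. Section VI gives examples, and Section VII concludes.

*Notation:* The Kronecker product is $\otimes$, the conjugate transpose of $x$ is $x^*$, and $a^-:=\max\{-a,0\}$. For a random vector, $\|x\|_2:=(\mathbb E\|x\|^2)^{1/2}$. The constant $C$ may change from line to line.

## II. Problem Formulation

Consider $N\ge2$ agents

$$x_i[k+1]=Ax_i[k]+Bu_i[k]+w_i[k],\tag{1}$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$, on a connected weighted undirected graph with Laplacian $L$. For $Q,R\succ0$, the stage cost is

$$\ell(x,u):=x^\top(L\otimes Q)x+u^\top(I_N\otimes R)u.$$

The all-time communication baseline is $u=-(L\otimes K)x$, where $K$ is the gain written $cF$ in [1]. The event-triggered controller is

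$$u[k]=-(L\otimes K)\hat x[k].\tag{2}$$

If agent $i$ transmits at time $k$, then $\hat x_i[k]=x_i[k]$ and $\hat u_i[k]=u_i[k]$. Otherwise,

$$\hat x_i[k]=A\hat x_i[k-1]+B\hat u_i[k-1],\qquad \hat u_i[k]=\hat u_i[k-1].$$

All agents transmit at $k=0$. The error $e_i:=\hat x_i-x_i$ vanishes at transmissions, and at a silent step

$$e_i[k]=Ae_i[k-1]+B(\hat u_i[k-1]-u_i[k-1])-w_i[k-1].\tag{3}$$

A *scheduler* is any causal rule that decides who transmits. It is *time-triggered* if the times are fixed in advance. It is *local* if each agent uses only the clock and its own state and input history. As in [1], the offline design may use the model and the graph.

For $w=0$, let $J:=\sum_{k\ge0}\ell(x[k],u[k])$. We seek a local scheduler and a constant $\rho<1$ such that

$$J_{\rm etc}(x[0])\le\rho J_{\rm all}(x[0]),\qquad\forall x[0]\in\mathbb R^{Nn}.\tag{4}$$

With noise, $x[0]$ is deterministic and the cost is

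$$\bar J:=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\ell(x[k],u[k]).$$

The goal is then $\bar J_{\rm etc}<\bar J_{\rm all}$.

Let $\Lambda$ be the set of distinct nonzero eigenvalues of $L$, and put $A_\alpha:=A-\alpha BK$ for $\alpha\in\mathbb R$. The following is assumed in all discrete-time results.

**Assumption 1.** (a) $A_\lambda$ is Schur stable and invertible for each $\lambda\in\Lambda$. (b) No complex number is an eigenvalue of $A_\alpha$ for every $\alpha$.

*Remark 1:* Given (a), part (b) is automatic if $A$ has no eigenvalue in the open unit disk, as for integrators and oscillators. For $m=1$, it means that $(A,B,K)$ is minimal. Given (b), invertibility excludes only finitely many values of the coupling gain $c$.

## III. LQ Cost of a Withheld Transmission

Let $E_\lambda$ be the orthogonal projector onto the $\lambda$-eigenspace of $L$, and define

$$p_{i\lambda}:=(E_\lambda)_{ii},\qquad \xi_{i\lambda}:=\sum_j(E_\lambda)_{ij}x_j .$$

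Since $p_{i\lambda}$ is the squared norm of the $i$th row of $E_\lambda$, we have $\xi_{i\lambda}=0$ whenever $p_{i\lambda}=0$. For $\lambda\in\Lambda$, define $P_\lambda\succ0$ and $G_\lambda$ by

$$P_\lambda=A_\lambda^\top P_\lambda A_\lambda+\lambda Q+\lambda^2K^\top RK,\qquad G_\lambda:=B^\top P_\lambda A_\lambda-\lambda RK .$$

Sums over $\lambda$ range over $\Lambda$ unless stated otherwise. Without noise, $J_{\rm all}(x)$ equals $V(x):=\sum_\lambda x^\top(E_\lambda\otimes P_\lambda)x$. Finally, put

$$v_i:=-Ke_i,\qquad g_i:=\sum_\lambda\lambda G_\lambda\xi_{i\lambda},\qquad \mathcal H:=\sum_\lambda\lambda^2E_\lambda\otimes(R+B^\top P_\lambda B),$$

and let $H_i$ be the $i$th diagonal block of $\mathcal H\succeq0$.

**Lemma 1.** Let $u$ be given by (2), and let $x^+:=(I_N\otimes A)x+(I_N\otimes B)u$. Then

$$\ell(x,u)+V(x^+)-V(x)=2v^\top g+v^\top\mathcal Hv.\tag{5}$$

*Proof:* For $y\in\mathbb R^n$, $u=-\lambda Ky+\tilde u$ and $y^+=Ay+Bu$, the equation for $P_\lambda$ gives

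$$\lambda y^\top Qy+u^\top Ru+y^{+\top}P_\lambda y^+-y^\top P_\lambda y=2\tilde u^\top G_\lambda y+\tilde u^\top(R+B^\top P_\lambda B)\tilde u.\tag{6}$$

The input (2) equals $-(L\otimes K)x+(L\otimes I_m)v$. Apply (6) in an orthonormal eigenbasis of $L$ and sum. The zero eigenvalue contributes nothing. ∎

**Lemma 2.** Let $S\subset\mathbb R$ be finite. If $\sum_{\alpha\in S}A_\alpha^k\xi_\alpha=0$ for $0\le k<n|S|$, then every $\xi_\alpha$ is zero. The same holds with $A_\alpha^\top$ in place of $A_\alpha$.

*Proof:* By the Hautus observability test, it suffices to consider complex vectors with $A_\alpha\xi_\alpha=z\xi_\alpha$ for all $\alpha\in S$ and $\sum_\alpha\xi_\alpha=0$. By Assumption 1(b), $\det(zI-A_\beta)$ is a nonzero polynomial in $\beta$. Choose a real $\beta\notin S$ for which $\Theta:=zI-A_\beta$ is invertible. Then

$$\Theta^{-1}BK\xi_\alpha=(\beta-\alpha)^{-1}\xi_\alpha.$$

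Eigenvectors for distinct eigenvalues are linearly independent, so all $\xi_\alpha$ vanish. The transposed case is identical. ∎

The equation $G_\lambda=0$ says that $\lambda K$ is the LQ-optimal gain for the weights $(\lambda Q,R)$. Since each $v_i$ lies in the range of $K$, the condition that matters for scheduling is

$$K^\top G_\lambda\ne0\quad\text{for some }\lambda\in\Lambda.\tag{7}$$

For integrators, optimal consensus is known to require a complete graph [14]. The next lemma gives the corresponding fact in the form that we need.

**Lemma 3.** The equation $K^\top G_\lambda=0$ holds for at most one $\lambda\in\Lambda$. In particular, (7) holds on every non-complete graph.

*Proof:* Suppose that it holds for $\lambda_1<\lambda_2$, and put $\bar P_\lambda:=P_\lambda/\lambda$. For these two values, the cross term in (6) vanishes whenever $\tilde u$ is in the range of $K$. Sum (6) with $\lambda=\lambda_2$ along the stable trajectory generated by $u=-\lambda_1Ky$. This gives

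$$y[0]^\top\bar P_{\lambda_2}y[0]\le\sum_k\Big(y^\top Qy+\frac{u^\top Ru}{\lambda_2}\Big)\le\sum_k\Big(y^\top Qy+\frac{u^\top Ru}{\lambda_1}\Big)=y[0]^\top\bar P_{\lambda_1}y[0].$$

Hence $\bar P_{\lambda_2}\preceq\bar P_{\lambda_1}$.

By Assumption 1(b), some coefficient of the characteristic polynomial of $A_\alpha$ is a nonconstant polynomial in $\alpha$. Thus $A_\alpha$ is not Schur stable for large $\alpha$. By continuity, there are $\alpha>\lambda_2$ and $y\ne0$ with $A_\alpha y=zy$ and $|z|=1$. Put $\bar q:=y^*Qy>0$ and $\bar r:=(Ky)^*RKy$. The Hermitian form of (6) with $u=-\alpha Ky$ yields

$$(BKy)^*\bar P_\lambda BKy=\frac{\bar q+\alpha\bar r}{(\alpha-\lambda)^2}+\frac{\bar r}{\alpha-\lambda},\qquad\lambda\in\{\lambda_1,\lambda_2\}.$$

The right side is strictly increasing in $\lambda<\alpha$, which contradicts $\bar P_{\lambda_2}\preceq\bar P_{\lambda_1}$.

Finally, $\Lambda=\{\lambda\}$ forces $L=\lambda(I-\mathbf 1\mathbf 1^\top/N)$, so the graph is complete. ∎

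## IV. Improvement for Every Initial State

In this section, $w=0$, $m=1$ and $KB\ne0$.

By (3), a silent step immediately after a transmission causes no error. Transmitting only at even times therefore reproduces the baseline. If agent $i$ postpones its transmission at an even time $k\ge2$ to $k+1$, the only resulting error is

$$e_i[k]=B(u_i[k-2]-u_i[k-1]).$$

Let $\xi_i:=(\xi_{i\lambda})_{\lambda\in\Lambda_i}$, where $\Lambda_i:=\{\lambda\in\Lambda:p_{i\lambda}>0\}$. Along the baseline, $\xi_{i\lambda}[k+1]=A_\lambda\xi_{i\lambda}[k]$ and $u_i=-\sum_\lambda\lambda K\xi_{i\lambda}$. Suppose that $\xi_i=\xi$ at an even time and that the baseline is then followed. By Lemma 1, postponing the transmission due $k$ steps later changes the total cost by exactly

$$q_{ik}(\xi):=2d_k\sum_{\lambda\in\Lambda_i}\lambda G_\lambda A_\lambda^k\xi_\lambda+H_id_k^2,\qquad d_k:=KB\sum_{\lambda\in\Lambda_i}\lambda K(A_\lambda^{k-2}-A_\lambda^{k-1})\xi_\lambda.\tag{8}$$

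**Rule 1.** Let $\nu:=2n|\Lambda|$, fix an even $M>\nu$, and put $k_i:=(i-1)M$. Every agent transmits at the even times, with at most one exception. Agent $i$ computes $\xi_i[k_i]$ from $x_i[k_i],\dots,x_i[k_i+\nu-1]$. It finds the first minimizer $k$ of $q_{ik}(\xi_i[k_i])$ over $\mathcal K:=\{\nu,\nu+2,\dots,M-2\}$. If the minimum is negative, it postpones the transmission at $k_i+k$ by one step.

The rule is local. Indeed, no error occurs while agent $i$ collects its samples, so

$$x_i[k_i+k]=\sum_{\lambda\in\Lambda\cup\{0\}}A_\lambda^k\xi_{i\lambda}[k_i],\qquad 0\le k<\nu.$$

Since $\nu\ge n(|\Lambda|+1)$, Lemma 2 shows that these samples determine $\xi_i[k_i]$.

Call the eigenvalues of the matrices $A_\lambda$, $\lambda\in\Lambda$, counted with multiplicity, the *poles*. For a pole $\mu$ of $A_\lambda$, choose an eigenvector $\phi_\mu$ with $\lambda K\phi_\mu=-1$. This is possible because $K\phi_\mu=0$ would violate Assumption 1(b). Define

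$$\chi_{i\mu}:=H_i+\frac{2\lambda G_\lambda\phi_\mu}{\delta_\mu},\qquad\delta_\mu:=KB\,\frac{\mu-1}{\mu^2}\ne0.\tag{9}$$

**Theorem 1.** Suppose that the poles have pairwise distinct moduli, apart from nonreal conjugate pairs. Suppose also that, for every $i$, every $\lambda\in\Lambda_i$ and every pole $\mu$ of $A_\lambda$, one of the following holds:

- (a) $\mu$ is real and $\chi_{i\mu}<0$;
- (b) $\mu$ is nonreal, $\chi_{i\mu}\notin[0,\infty)$, and $\omega:=|\arg\mu|$ satisfies $\omega/\pi\notin\mathbb Q$ or $2\omega<|\arg\chi_{i\mu}|$.

Then, for every sufficiently large even $M$, Rule 1 achieves consensus and satisfies (4) for some $\rho<1$. Each agent transmits at half of the time steps.

*Proof:* After time $NM$, the system follows the baseline, so consensus is reached. The errors of different agents occur at different times. Summing (5) therefore gives

$$J_{\rm etc}=V(x[0])+\sum_i\min\Big\{0,\min_{k\in\mathcal K}q_{ik}(\xi_i[k_i])\Big\}.\tag{10}$$

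*Step 1: For each $\xi\ne0$, there is an even $k\ge\nu$ with $q_{ik}(\xi)<0$.* Expand each $\xi_\lambda$ as $\sum_\mu a_\mu\phi_\mu$, and put $b_\mu:=a_\mu\delta_\mu$. By (8) and (9),

$$q_{ik}(\xi)=\Big(\sum_\mu b_\mu\mu^k\Big)\Big(\sum_\mu b_\mu\chi_{i\mu}\mu^k\Big).$$

Let $\mu$ have the largest modulus among the poles with $b_\mu\ne0$, with $\operatorname{Im}\mu\ge0$. If $\mu$ is real, then $q_{ik}/\mu^{2k}\to b_\mu^2\chi_{i\mu}<0$. Otherwise, put $\theta_k:=k\omega+\arg b_\mu$ and $\beta:=\arg\chi_{i\mu}$. Then

$$q_{ik}/|\mu|^{2k}=4|b_\mu|^2|\chi_{i\mu}|\cos\theta_k\cos(\theta_k+\beta)+o(1).$$

Modulo $\pi$, the function $\cos\theta\cos(\theta+\beta)$ is negative on an open arc of length $|\beta|>0$. Over even $k$, the phase $\theta_k$ advances in steps of $2\omega$. Under either alternative in (b), it visits a fixed closed subarc infinitely often. This proves the claim.

*Step 2: The improvement is uniform.* The open sets $\{q_{ik}<0\}$, for even $k\ge\nu$, cover the unit sphere. By compactness and homogeneity, for every large $M$ there is $\gamma>0$ such that

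$$\min_{k\in\mathcal K}q_{ik}(\xi)\le-\gamma\|\xi\|^2\qquad\text{for all }i\text{ and }\xi.$$

A postponement by agent $j$ perturbs the input by at most $C\|\xi_j[k_j]\|$. Hence

$$\big\|\xi_i[k_i]-\operatorname{diag}(A_\lambda^{k_i})\,\xi_i[0]\big\|\le C\sum_{j<i}\|\xi_j[k_j]\|.$$

Since every $A_\lambda$ is invertible,

$$V(x[0])\le C\sum_i\|\xi_i[0]\|^2\le C'\sum_i\|\xi_i[k_i]\|^2,$$

with $C'$ independent of $x[0]$. Now (10) gives (4) with $\rho=1-\gamma/C'$. ∎

For oscillatory closed loops, the condition on $\chi_{i\mu}$ holds for almost every cost.

**Corollary 1.** Fix $A,B,K,R$ and $L$. Suppose that all poles are nonreal, with arguments outside $\pi\mathbb Q$, and that different conjugate pairs have different moduli. Then the conclusion of Theorem 1 holds for every $Q\succ0$ outside finitely many affine hyperplanes.

*Proof:* The equation for $P_\lambda$ gives

$$G_\lambda\phi_\mu=R+\mu B^\top(I-\mu A_\lambda^\top)^{-1}(\lambda Q+\lambda^2K^\top RK)\phi_\mu.$$

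Thus $\operatorname{Im}\chi_{i\mu}=\operatorname{Im}(b^\top Q\phi_\mu)+\text{const}$, where $b$ is a nonzero multiple of $(I-\mu A_\lambda)^{-1}B$. It suffices to show that this affine function of $Q$ is not constant.

If it were constant, then $(b^\top y)(\phi_\mu^\top y)=(\bar b^\top y)(\bar\phi_\mu^\top y)$ as polynomials in $y$. The vectors $\phi_\mu$ and $\bar\phi_\mu$ are independent, so unique factorization makes $b$ a multiple of $\bar\phi_\mu$. Then $B$ is a nonzero multiple of $(I-\mu A_\lambda)\bar\phi_\mu=(1-|\mu|^2)\bar\phi_\mu$. This is impossible because $B$ is real and $\bar\mu$ is not. ∎

The next result shows that the conditions on the poles cannot simply be dropped. It also shows that feedback in the triggering decisions can be necessary.

**Proposition 1.** Fix $A,B,K,R$ and $L$, and suppose that $G_\lambda=0$ for some $\lambda\in\Lambda$ when $Q=Q_0\succ0$. For every $Q$ near $Q_0$, no time-triggered scheduler satisfies (4) with $\rho<1$. If $A_\lambda$ has a real eigenvalue, then no scheduler does.

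*Proof:* Fix a real $\psi\ne0$ with $L\psi=\lambda\psi$, and define

$$d(z):=\lambda KB\,K(A_\lambda^{-2}-A_\lambda^{-1})z.$$

Since $K\ne0$ and $A_\lambda^{-2}-A_\lambda^{-1}$ is invertible, there is a real $z$ with $d(z)\ne0$. For the second claim, take $z$ to be a real eigenvector of $A_\lambda$, which has this property.

Start from $x[0]=\psi\otimes z'$. Let $k$ be the first time at which an agent with $\psi_i\ne0$ is silent at both $k-1$ and $k$, and let $S$ be the set of these agents. The baseline is followed before $k$, because agents with $\psi_i=0$ have zero state, input and error. If there is no such $k$, then $J_{\rm etc}=J_{\rm all}>0$.

For a time-triggered scheduler, $k$ does not depend on $z'$, and we take $z'=A_\lambda^{-k}z$. For the second claim, we take $z'=z$. In both cases, up to a common nonzero factor, the state and input at time $k$ are

$$x=\psi\otimes z,\qquad u=-(L\otimes K)x+d(z)L\psi_S,$$

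where $\psi_S$ equals $\psi$ on $S$ and zero elsewhere. Since $\psi\perp\mathbf 1$, the nonzero vector $\psi_S$ is not constant, so $L\psi_S\ne0$.

Let $V^\star$ be the optimal cost over all input sequences. Then $J_{\rm etc}-J_{\rm all}$ is at least a positive multiple of

$$\ell(x,u)+V^\star(x^+)-V(x).$$

At $Q=Q_0$, the baseline is optimal from $x$, and the optimal input is unique because $R\succ0$. The displayed quantity is therefore positive. It is continuous in $Q$, since $(1-\varepsilon)Q_0\preceq Q\preceq(1+\varepsilon)Q_0$ changes every cost by a factor in $[1-\varepsilon,1+\varepsilon]$. There are finitely many sets $S$, so positivity persists near $Q_0$. ∎

*Remark 2:* The Riccati design of [1], with state weight $Q_\ell\succ0$ and $c=1/\lambda$, gives $G_\lambda=0$ at $Q_0=Q_\ell/\lambda$. Suppose that Corollary 1 also applies. Then, for almost every $Q$ near $Q_0$, a local rule attains $\rho<1$ and no time-triggered scheduler does.

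## V. Improvement under Process Noise

Noise supplies small prediction errors of both signs, which removes the obstruction of Proposition 1. In this section, $m$ is arbitrary.

### A. Discrete Time

Let the $w_i[k]$ be i.i.d. over $i$ and $k$. Assume that their law is symmetric about the origin, has finite fourth moments, and has a neighborhood of the origin in its support. Any nondegenerate centered Gaussian law qualifies. If $\Sigma$ is the covariance, then $\bar J_{\rm all}=\sum_\lambda\operatorname{tr}(E_\lambda)\operatorname{tr}(P_\lambda\Sigma)$.

At time $k$, agent $i$ recovers $w_i[k-1]$ from (1). It runs the filter

$$\eta_{i\lambda}[k+1]=A_\lambda\eta_{i\lambda}[k]+p_{i\lambda}\big(w_i[k]+\lambda Bv_i[k]\big),\qquad\eta_{i\lambda}[0]=0.\tag{11}$$

Put $\hat g_i:=\sum_\lambda\lambda G_\lambda\eta_{i\lambda}$ and $d_i[k]:=Kw_i[k-1]$.

**Rule 2.** Fix any $\sigma>0$. Every agent transmits at even times. At an odd time, agent $i$ is silent if and only if

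$$\Delta_i:=2d_i^\top\hat g_i+d_i^\top H_id_i<-\sigma\|d_i\|^2.\tag{12}$$

Let $s_i[k]$ be the indicator of silence, with $s_i\Delta_i:=0$ at even times. By (3), $v_i=s_id_i$. The silent region in [1] is an ellipsoid centered at zero error. In contrast, (12) describes an ellipsoid in $d_i$ that has zero on its boundary.

**Theorem 2.** Under Rule 2,

$$\bar J_{\rm etc}=\bar J_{\rm all}+\limsup_{T\to\infty}\frac1T\sum_{k<T}\sum_{i=1}^N\mathbb E\big[s_i[k]\Delta_i[k]\big]\le\bar J_{\rm all}.\tag{13}$$

Moreover, the following are equivalent:

- (i) Some scheduler, possibly centralized, achieves $\bar J_{\rm etc}<\bar J_{\rm all}$.
- (ii) Rule 2 achieves $\bar J_{\rm etc}<\bar J_{\rm all}$ and omits a positive expected fraction of the transmissions.
- (iii) Condition (7) holds.

All three statements hold if the graph is not complete.

*Proof:* For any scheduler, Lemma 1 and the independence of $w[k]$ from the past give

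$$\mathbb E\Big[\sum_{k<T}\ell+V(x[T])\Big]=V(x[0])+T\bar J_{\rm all}+\sum_{k<T}\mathbb E\big[2v^\top g+v^\top\mathcal Hv\big].\tag{14}$$

*Proof of (13).* By induction on $k$, both $v_i[k]$ and $\hat g_i[k]$ are odd functions of $w_i[0],\dots,w_i[k-1]$. Thus the vectors $v_i[k]$ have mean zero and are independent across agents. It follows that $\mathbb E[v^\top\mathcal Hv]=\sum_i\mathbb E[v_i^\top H_iv_i]$. Moreover,

$$\xi_{i\lambda}[k+1]=A_\lambda\xi_{i\lambda}[k]+\sum_j(E_\lambda)_{ij}\big(w_j[k]+\lambda Bv_j[k]\big).$$

Comparison with (11) shows that $g_i-\hat g_i$ depends only on $x[0]$ and on the noise of the other agents. Hence $\mathbb E[v_i^\top g_i]=\mathbb E[v_i^\top\hat g_i]$, and the last summand in (14) equals $\sum_i\mathbb E[s_i\Delta_i]$. Since $\|v_i\|\le\|d_i\|$ and the matrices $A_\lambda$ are stable, $\mathbb EV(x[T])$ is bounded. This proves (13).

*(i) implies (iii).* If (7) fails, then $v^\top g=0$, so the last sum in (14) is nonnegative. We have $V\le C\ell$. If $\bar J_{\rm etc}$ is finite, $\mathbb EV(x[T])$ is therefore bounded along a subsequence. Dividing (14) by $T$ along it gives $\bar J_{\rm etc}\ge\bar J_{\rm all}$.

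*(iii) implies (ii).* Choose $\lambda$ with $K^\top G_\lambda\ne0$ and an agent $i$ with $p_{i\lambda}>0$. We drop the index $i$ from its signals. Define

$$\Gamma_r:=\sum_\lambda\lambda p_{i\lambda}G_\lambda A_\lambda^r,\qquad f[k]:=\sum_{r=0}^{k-1}\Gamma_rw[k-1-r].$$

By the transposed form of Lemma 2 and the invertibility of $A_\lambda$, there is $r\ge1$ with $K^\top\Gamma_r\ne0$. Put

$$Z:=2d^\top f+d^\top(H_i+\sigma I)d.$$

For $k>r$, condition on $w[k-1]$ and $w[k-1-r]$. Jensen's inequality gives

$$\mathbb E\,Z[k]^-\ge z_0:=\mathbb E\Big(2w^\top K^\top(\Gamma_0w+\Gamma_rw')+w^\top K^\top(H_i+\sigma I)Kw\Big)^-,$$

where $w$ and $w'$ are independent copies of the noise.

We claim that $z_0>0$. Take a small $w'$ with $K^\top\Gamma_rw'\ne0$, and put $w=-\varepsilon K^\top\Gamma_rw'$. The expression in parentheses is then $-2\varepsilon\|K^\top\Gamma_rw'\|^2+O(\varepsilon^2)$. It is negative for small $\varepsilon>0$, at a point in the support of $(w,w')$. Continuity proves the claim.

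Now let $a_T:=T^{-1}\sum_{k<T}\mathbb E[-s\Delta]$. At odd times,

$$-s\Delta=\big(Z+2d^\top(\hat g-f)\big)^-+\sigma\|v\|^2.$$

In particular, $T^{-1}\sum_{k<T}\mathbb E\|v\|^2\le a_T/\sigma$. The signal $\hat g-f$ is the output of a stable filter driven by $v$ from a zero initial state, so $T^{-1}\sum_{k<T}\mathbb E\|\hat g-f\|^2\le Ca_T$. By the Cauchy–Schwarz inequality,

$$\frac{z_0}2-o(1)\le\frac1T\sum_{k<T,\ k\text{ odd}}\mathbb E\,Z[k]^-\le a_T+C\sqrt{a_T}.$$

Hence $\liminf a_T>0$. The other agents contribute nonpositive terms to (13), so $\bar J_{\rm etc}<\bar J_{\rm all}$. The fourth-moment assumption bounds $\|\Delta[k]\|_2$ uniformly, which gives

$$a_T^2\le \frac CT\sum_{k<T}\mathbb P(s[k]=1).$$

The fraction of silent steps is therefore positive.

Clearly (ii) implies (i). The last assertion follows from Lemma 3. ∎

*Remark 3:* On a non-complete graph, Theorem 2 applies to every gain that satisfies Assumption 1. Retuning $K$ within this class, even optimally, does not remove the improvement.

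### B. Continuous Time

Rule 2 transmits at least every second step. We now show that the improvement does not depend on such frequent communication. Consider

$$dx_i=(Ax_i+Bu_i)\,dt+dw_i,$$

where the $w_i$ are independent Brownian motions with covariance $\Sigma\succ0$. We keep the controller (2), with $\dot{\hat x}_i=A\hat x_i+B\hat u_i$ between transmissions. The cost $\bar J$ is the corresponding time average, and the baseline communicates continuously.

Assume that each $A_\lambda$ is Hurwitz and that Assumption 1(b) holds. Redefine $P_\lambda$ and $G_\lambda$ by

$$A_\lambda^\top P_\lambda+P_\lambda A_\lambda+\lambda Q+\lambda^2K^\top RK=0,\qquad G_\lambda:=B^\top P_\lambda-\lambda RK.$$

Agent $i$ computes

$$f_i(t):=\sum_\lambda\lambda p_{i\lambda}G_\lambda\int_0^te^{A_\lambda(t-t')}\,dw_i(t').$$

**Rule 3.** Every agent transmits at $t_j:=2j\tau$ for $j\ge0$. Agent $i$ also transmits at $t_j+\tau$ unless

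$$f_i(t_j)^\top K\big(w_i(t_j+\tau)-w_i(t_j)\big)<0.$$

**Theorem 3.** As $\tau\downarrow0$, Rule 3 satisfies

$$\bar J_{\rm etc}=\bar J_{\rm all}-\kappa\sqrt\tau+O(\tau),\qquad\kappa:=\frac1{\sqrt{2\pi}}\sum_i\lim_{t\to\infty}\mathbb E\big\|\Sigma^{1/2}K^\top f_i(t)\big\|.\tag{15}$$

We have $\kappa>0$ if and only if (7) holds, and (7) holds on every non-complete graph.

The order $\sqrt\tau$ is optimal in the following class. Consider schedulers under which all agents transmit at every $t_j$, with finitely many transmissions in between. All of them satisfy $\bar J_{\rm etc}=\bar J_{\rm all}+O(\sqrt\tau)$, and the time-triggered ones satisfy $\bar J_{\rm etc}=\bar J_{\rm all}+O(\tau)$.

*Proof:* Itô's formula gives (14) with integrals in place of sums and with $L^2\otimes R$ in place of $\mathcal H$. We first consider any scheduler in the stated class. All constants below are independent of time, of the scheduler, and of $\tau$ once $\tau$ is small.

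Let $y:=\sum_\lambda(E_\lambda\otimes I_n)x$ be the disagreement. A superscript $0$ denotes the baseline with the same noise and initial state. With suprema over $[t_j,t_{j+1})$, put

$$\Omega_j:=\sup\|w(t)-w(t_j)\|,\qquad m_j:=\sup\big(\|e(t)\|+\|y(t)-y(t_j)\|\big).$$

On this interval, the drifts of $e$ and $y$ are bounded by $C(m_j+\|y(t_j)\|)$. Thus $m_j\le C\Omega_j+C\tau(m_j+\|y(t_j)\|)$, and for small $\tau$,

$$m_j\le C\big(\Omega_j+\tau\|y(t_j)\|\big).$$

Doob's inequality gives $\|\Omega_j\|_2=O(\sqrt\tau)$. By induction over the intervals, $Y_T:=\sup_{t\le T}\|y(t)\|_2$ is finite. The signal $y-y^0$ is the output of a stable filter driven by $e$, so

$$\sup_{t\le T}\|y(t)-y^0(t)\|_2\le C(\sqrt\tau+\tau Y_T).$$

Since $\|y^0(t)\|_2$ is bounded, so is $Y_T$. Consequently, $\|m_j\|_2$ and $\|y-y^0\|_2$ are $O(\sqrt\tau)$, and $\mathbb EV(x(T))$ is bounded.

Put $\tilde v_i(t):=K(w_i(t)-w_i(t'))$, where $t'$ is the latest transmission time of agent $i$ up to $t$. For $t\in[t_j,t_{j+1})$, the preceding bounds give

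$$\|v-\tilde v\|_2=O(\tau),\qquad\|\tilde v\|_2=O(\sqrt\tau),\qquad\|g(t)-g^0(t_j)\|_2=O(\sqrt\tau).$$

Therefore

$$\mathbb E\big[2v^\top g+v^\top(L^2\otimes R)v\big]=2\,\mathbb E\big[\tilde v(t)^\top g^0(t_j)\big]+O(\tau).\tag{16}$$

The right side is $O(\sqrt\tau)$. For a time-triggered scheduler, $\tilde v(t)$ is centered and independent of $g^0(t_j)$, so the right side is $O(\tau)$. This proves the last two claims.

Under Rule 3, $\tilde v_i$ is an odd function of $w_i$, while $g_i^0-f_i$ is independent of $w_i$. We may thus replace $g_i^0$ by $f_i$ in (16). For $t<t_j+\tau$, the resulting expectation is zero. For $t\ge t_j+\tau$, let $\bar w_i:=w_i(t_j+\tau)-w_i(t_j)$ and $a_i:=K^\top f_i(t_j)$. Increments after $t_j+\tau$ contribute nothing, and

$$\mathbb E\big[\tilde v_i(t)^\top f_i(t_j)\big]=-\mathbb E\,(a_i^\top\bar w_i)^-=-\sqrt{\tau/(2\pi)}\;\mathbb E\|\Sigma^{1/2}a_i\|.$$

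The vector $f_i(t)$ is centered Gaussian with convergent covariance. Averaging over time therefore gives (15).

The constant $\kappa$ vanishes exactly when $\sum_\lambda\lambda p_{i\lambda}K^\top G_\lambda e^{A_\lambda t}\equiv0$ for every $i$. Lemma 2 uses only Assumption 1(b), and it shows that this is equivalent to the failure of (7).

Finally, suppose that $K^\top G_\lambda=0$ for two values $\lambda_1\ne\lambda_2$, and put $\bar P_\lambda:=P_\lambda/\lambda$. For both values,

$$\bar P_\lambda BK=K^\top RK,\qquad A^\top\bar P_\lambda+\bar P_\lambda A+Q=\lambda K^\top RK.$$

Hence $D:=\bar P_{\lambda_2}-\bar P_{\lambda_1}$ satisfies

$$DBK=0,\qquad A^\top D+DA=(\lambda_2-\lambda_1)K^\top RK.$$

If $Dz=0$, the second equation gives first $Kz=0$ and then $DAz=0$. So $\ker D$ is $A$-invariant and contained in $\ker K$. It also contains the range of $BK$, which is nonzero by Assumption 1(b). Some eigenvector of $A$ is therefore annihilated by $K$, contradicting Assumption 1(b). As in Lemma 3, (7) follows on non-complete graphs. ∎

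## VI. Numerical Examples

### A. Results

We first take the example of [1]: eight oscillators $\ddot y_i=-y_i+u_i$ on a cycle, with sampling period $0.05$, $Q=Q_\ell=\operatorname{diag}(2,1)$ and $R=1$. We use unit edge weights, zero-order-hold discretization and $c=1$, which lies in the interval allowed in [1]. Then $K\approx[0.665\ \ 1.527]$ and $H_i\approx7.1$ for all $i$. Evaluating (9) gives the following rounded values.

| $\lambda$ | Poles $\mu$ | $\chi_{i\mu}$ |
|---|---|---|
| $2-\sqrt2$ | $0.9762\pm0.0539\,\mathrm i$ | $8.5\pm115\,\mathrm i$ |
| $2$ | $0.9395,\ 0.9038$ | $-280,\ -150$ |
| $2+\sqrt2$ | $0.9645,\ 0.7696$ | $-1500,\ -99$ |
| $4$ | $0.9671,\ 0.7219$ | $-2100,\ -90$ |

The moduli are distinct, and all real poles satisfy condition (a) of Theorem 1. The nonreal pair has $2\omega\approx0.11<1.50\approx|\arg\chi_{i\mu}|$, so it satisfies (b). Thus this network admits one $\rho<1$ that is valid for every initial state.

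Next, take four continuous-time single integrators on a cycle with unit weights, $Q=8/3$ and $R=\Sigma=1$. The baseline cost is $4/K+4K$, which is minimized at $K=1$. For this gain, $G_2=1/3$ and $G_4=-2/3$, and $f_i$ has limiting variance $1/108$. Theorem 3 gives

$$\bar J_{\rm etc}=8-\frac{2}{3\sqrt3\,\pi}\sqrt\tau+O(\tau).$$

For small $\tau$, Rule 3 therefore outperforms continuous communication with the best gain.

### B. Discussion

The improvements are strict, but we do not claim that they are large. In particular, the margin $1-\rho$ in Theorem 1 comes from compactness. It can be extremely small, because fast modes decay before an agent acts. Rule 1 also relies on exact reconstruction from noise-free samples, whereas Rules 2 and 3 use only stable filters.

The conditions of Theorem 1 are sufficient, and Proposition 1 is only a partial converse. Under noise, Theorem 2 gives a complete characterization within Assumption 1.

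## VII. Conclusion

This paper showed that the choice of transmission times alone can reduce the LQ consensus cost below that of all-time communication. Under the stated nondegeneracy assumptions and independent symmetric noise, local decisions achieve this whenever centralized decisions can, and on every non-complete graph. For noise-free single-input agents, a condition on the closed-loop poles gives a ratio below one for all initial states. The smallest attainable ratio and the extension to directed graphs remain open.

## References

[1] S. Nishida and K. Okano, "Distributed event-triggered consensus control of discrete-time linear multi-agent systems under LQ performance constraints," arXiv:2603.25161, 2026.

[2] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, 2019.

[3] T. Gommans, D. Antunes, T. Donkers, P. Tabuada, and M. Heemels, "Self-triggered linear quadratic control," *Automatica*, vol. 50, no. 4, 2014.

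[4] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," arXiv:2108.12702, 2021.

[5] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Autom. Control*, vol. 59, no. 12, 2014.

[6] S. Nishida and K. Okano, "Linear quadratic control with event-based control actions: Performance beyond periodic control," arXiv:2611.27416, 2026.

[7] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Analysis: Hybrid Systems*, vol. 53, 2024.

[8] D. J. Antunes, D. Meister, T. Namerikawa, F. Allgöwer, and W. P. M. H. Heemels, "Consistent event-triggered consensus on complete graphs," in *Proc. IEEE Conf. Decis. Control*, 2023.

[9] D. Meister, D. J. Antunes, and F. Allgöwer, "How improving performance may imply losing consistency in event-triggered consensus," *Automatica*, vol. 185, 2026.

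[10] O. Beker, C. V. Hollot, and Y. Chait, "Plant with integrator: An example of reset control overcoming limitations of linear feedback," *IEEE Trans. Autom. Control*, vol. 46, no. 11, 2001.

[11] M. Schröder, M. Mannattil, D. Dutta, S. Chakraborty, and M. Timme, "Transient uncoupling induces synchronization," *Phys. Rev. Lett.*, vol. 115, 054101, 2015.

[12] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. Amer. Control Conf.*, 2007.

[13] Y. Yuan, G.-B. Stan, L. Shi, M. Barahona, and J. Gonçalves, "Decentralised minimum-time consensus," *Automatica*, vol. 49, no. 5, 2013.

[14] Y. Cao and W. Ren, "Optimal linear-consensus algorithms: An LQR perspective," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, no. 3, 2010.
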